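# Certifying Kernel-Based Lipschitz Regression via Finitely Many Gradient Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many gradient constraints are needed to guarantee the Lipschitz constant of a clustering and kernel-based predictor. We fix a Gaussian bandwidth and a polytopic cluster cell in $\mathbb R^d$, $d\ge2$, containing $N$ data. With $S$ optimally placed check points, $2(d+1)N\le S\le N^d$, the worst-case ratio of the true Lipschitz constant to the largest sampled gradient is
$$\left(N^d/S\right)^{1/(2d-2)}$$
up to logarithmic factors. When this ratio is large, the lower bound is attained by the regression's own optimizer, on noise-free data and with a sufficiently small slack. Any fixed ratio above one requires order $N^d$ points in the worst case, and an explicit grid attains this order. For independent inputs with a bounded density, order $N$ is necessary and, with probability at least $1-1/N$, sufficient. The main tool is a bound on the dimension that a space of real exponential sums retains on a small cube.

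**Keywords:** Lipschitz regression · Kernel methods · Predictive control · Norming sets · Exponential sums

## 1 Introduction

Robust learning-based predictive control tightens its constraints by powers of the Lipschitz constant of the predictor. In kinky inference this constant is known by construction [2, 3]. Maddalena and Jones [4] obtained smooth predictors by constraining the gradient of a basis expansion at finitely many points. Xiong, He and Du [1] combined this idea with clustering in their Clustering and Kernel-based Lipschitz Regression (CKLR), which supports a Learning Economic Model Predictive Control (LEMPC) scheme. They impose the gradient bound at $S$ points per cluster, and in their reactor example they estimate the final Lipschitz constant by further sampling. The stability analysis, however, needs a bound on the whole cell. We ask how large the gradient can be between the check points, and how this depends on $S$ and on the number $N$ of data.

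Several methods address constraints on a continuum. The scenario approach [5] bounds the measure of the violating set rather than the size of the violation. Cone tightening [6] and interval analysis [7] give hard bounds, with margins that depend on the kernel norm or weights of the fitted function. These can be very large, because nearby Gaussians are almost linearly dependent.

Bounds that do not involve the weights belong to the theory of norming sets. A general $N$-dimensional function space may need exponentially many points for a constant factor [8], while $2N$ points always give a factor $O(\sqrt N)$ [9]. Much better results hold for polynomials on convex bodies [10] and for hyperbolic crosses [11]. The closest result is due to Kroó [12]. For $N$-term real exponential sums on polytopes, he obtained a constant factor with order $N^d$ points, times a power of a logarithm involving the size and separation of the exponents. We know of no matching multivariate lower bound, and of no determination of the factor at intermediate budgets.

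The contributions are as follows, always for a fixed polytopic cell with $d\ge2$ and a fixed bandwidth.

1) For $2(d+1)N\le S\le N^d$, the worst-case factor is $(N^d/S)^{1/(2d-2)}$ up to logarithms. When it is large, the lower bound holds for the actual CKLR solution with a small enough slack.

2) The worst-case number of points for a fixed factor is $\Theta(N^d)$, with no logarithm and no separation assumption. For independent inputs with bounded density it is $\Theta(N)$ with high probability.

3) A space of $N$-term real exponential sums is shown to have approximate dimension $O((N/k)\ln^dN)$ on a concentric subcube of relative side $1/k$, for $C\ln N\le k\le N$, whatever the exponents.

The proofs use three classical devices: a Turán-type growth estimate [13], a determinant formula from residue theory [14], and stratified sampling of directions as in Beck [15] and Bourgain and Lindenstrauss [16].

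Section 2 states the problem. Section 3 constructs certifying grids, and Section 4 treats smaller budgets. Section 5 gives examples, and Section 6 concludes.

***Notation:*** $\|\cdot\|$ is the 2-norm, $\|h\|_A=\sup_{w\in A}\|h(w)\|$, and $Q_s=[-s,s]^d$. The coordinates of $w$ are $w^1,\dots,w^d$, and $\partial_\theta$ is the derivative in direction $\theta$. A real exponential sum is a function $\sum_ja_je^{\lambda_j\cdot w}$ with $a_j\in\mathbb R$ and $\lambda_j\in\mathbb R^d$. Unless stated otherwise, the positive constants $c,C$ depend only on the cell and the bandwidth. They may change from line to line.

## 2 Problem description and preliminary

Consider one output of an unknown system with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. Put $w=(x,u)$ and $d=n+m\ge2$. Let the cluster cell $\mathcal Z\subset\mathbb R^d$ be a compact convex polytope with nonempty interior, such as a $K$-means cell in a box. It contains distinct data inputs $W=\{w_1,\dots,w_N\}$, $N\ge2$, with outputs $y_i$. After translating and scaling, the origin is interior to $\mathcal Z$ and the bandwidth is one. The predictor space is
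$$V_W=\operatorname{span}\{\phi_1,\dots,\phi_N\},\qquad \phi_i(w)=e^{-\|w-w_i\|^2/2}.$$

Given a check set $X\subset\mathcal Z$ and a slack $\bar\delta_s$, CKLR [1, (12)] computes $\hat f=\sum_i\omega_i\phi_i$ from
$$\min_\omega\|\omega\|^2\quad\text{s.t.}\quad|\hat f(w_i)-y_i|\le\bar\delta_s\ \ (1\le i\le N),\qquad\|\nabla\hat f\|_X\le\bar L.\tag{1}$$
For noise-free data, $\bar L$ is the largest difference quotient of the data. Since $\mathcal Z$ is convex, the true Lipschitz constant of $\hat f$ is $\|\nabla\hat f\|_{\mathcal Z}$.

**Definition 1.** The *overshoot* of $X$ and the *worst-case overshoot* at budget $S$ are
$$\Lambda(W,X)=\sup_{0\ne f\in V_W}\frac{\|\nabla f\|_{\mathcal Z}}{\|\nabla f\|_X},\qquad\Lambda^*(N,S)=\sup_{|W|=N}\ \inf_{|X|\le S}\Lambda(W,X).$$
The set $X$ *certifies $W$ with factor $\Lambda$* if $\|\partial_\theta f\|_{\mathcal Z}\le\Lambda\|\partial_\theta f\|_X$ for all $f\in V_W$ and all $\theta\in\mathbb R^d$. This implies $\Lambda(W,X)\le\Lambda$.

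**Remark 1.** A finite overshoot requires $|X|\ge N/d$. Otherwise some nonzero $f\in V_W$ has zero gradient on $X$. Such an $f$ is analytic and vanishes at infinity, so it is not constant on $\mathcal Z$.

We use the following published results.

**Lemma 1.**

(a) [9, Theorem 2] For every $D$-dimensional space of bounded complex functions on a set $A$, there is $X\subset A$ with $|X|\le2D$ such that $\|h\|_A\le60\sqrt D\,\|h\|_X$ on the space.

(b) [17] A univariate real exponential sum $g$ with at most $N$ terms satisfies $|g'(t)|\le(2N/s)\|g\|_{[t-s,t+s]}$.

(c) [18] If $P$ is a univariate polynomial of degree at most $\nu<q$, then $\|P\|_{[-1,1]}$ is at most $\sec(\pi\nu/2q)$ times the maximum of $|P|$ on the points $\cos\frac{(2j-1)\pi}{2q}$, $1\le j\le q$.

(d) [19] If $P$ has degree at most $\nu$ and $A\subset\mathcal Z$ has positive volume, then $\|P\|_{\mathcal Z}\le(4d\operatorname{vol}\mathcal Z/\operatorname{vol}A)^\nu\|P\|_A$.

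Let $\gamma(w)=e^{-\|w\|^2/2}$, which lies between $c$ and $1$ on $\mathcal Z$. Every $\partial_\theta f$ with $f\in V_W$ belongs to $\gamma\mathcal E_0$, where
$$\mathcal E_0=\operatorname{span}\{e^{w_i\cdot w},\ w^ae^{w_i\cdot w}:\ i\le N,\ a\le d\}.$$
For $0<\tau\le1$, replace each factor $w^a$ by $(e^{\tau w^a}-1)/\tau$. This maps $g\in\mathcal E_0$ to an element $g_\tau$ of a space $\mathcal E_\tau$ spanned by at most $(d+1)N$ real exponentials, with exponents of norm at most $C$. As $\tau\to0$, $g_\tau\to g$ locally uniformly on $\mathbb C^d$. The functions spanning $\mathcal E_0$ are linearly independent, so
$$\|g_\tau-g\|_{\mathcal Z}\le o(1)\,\|g\|_{\mathcal Z}\quad\text{uniformly in }g\in\mathcal E_0.\tag{2}$$

## 3 Certification on Chebyshev grids

### 3.1 Grid construction

The cell is a finite union of parallelepipeds. To see this, triangulate it, and in each simplex consider the points whose largest barycentric coordinate is $b_0$. They satisfy $b_1+\dots+b_d\le d/(d+1)$. Hence they are covered by lattice cubes of side $1/(d(d+1))$ in the coordinates $(b_1,\dots,b_d)$, and these cubes lie in the simplex.

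Fix such a cover. Let $X_q$ be the union of the affine images of the tensor grid formed from the $q$ points in Lemma 1(c). Then $|X_q|\le Cq^d$.

**Lemma 2.** Let $0<\varepsilon\le1$ and $\nu\ge1$. If $\|h-P\|_{\mathcal Z}\le(\varepsilon/10)\|h\|_{\mathcal Z}$ for a polynomial $P$ of degree at most $\nu$, then $\|h\|_{\mathcal Z}\le(1+\varepsilon)\|h\|_{X_q}$ for all $q\ge C\nu/\sqrt\varepsilon$.

**Proof.** Lemma 1(c), applied in each variable, gives $\|P\|_{\mathcal Z}\le(1+\varepsilon/3)\|P\|_{X_q}$. Thus $(1-7\varepsilon/30)\|h\|_{\mathcal Z}\le(1+\varepsilon/3)\|h\|_{X_q}$, which implies the claim. $\Box$

### 3.2 Arbitrary data

Write $T_\nu h$ for the Taylor polynomial of degree $\nu$ of $h$ at the origin.

**Lemma 3.** If $h\in\mathcal E_\tau$ or $h\in\gamma\mathcal E_0$, then $\|h-T_\nu h\|_{\mathcal Z}\le e^{CN}3^{-\nu}\|h\|_{\mathcal Z}$.

**Proof.** First let $v(t)=\sum_{j=1}^pa_je^{\lambda_jt}$ with distinct $\lambda_j\in[-R,R]$, and put $s_j=e^{\lambda_j/p}$. For complex $|z|\le3$, Newton interpolation of $s\mapsto s^{pz}$ at the $s_j$ gives
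$$v(z)=\sum_{k=0}^{p-1}c_k\sum_ja_j\prod_{i\le k}(s_j-s_i),\qquad|c_k|\le\frac{(4p)^k}{k!}e^{4R}\le e^{4p+4R}.$$
The inner sum is a combination of $v(0),v(1/p),\dots,v(k/p)$. The moduli of its coefficients sum to at most $(1+e^{R/p})^k\le2^pe^R$. Therefore $|v(z)|\le p2^pe^{4p+5R}\|v\|_{[0,1]}$.

Apply this along the segment from $0$ to $w\in\mathcal Z$. For $h\in\mathcal E_\tau$ we obtain $|h(zw)|\le e^{CN}\|h\|_{\mathcal Z}$ when $|z|\le3$. Letting $\tau\to0$ and multiplying by $\gamma$ gives the same bound on $\gamma\mathcal E_0$. Cauchy's estimate in $z$ finishes the proof. $\Box$

**Theorem 1.** For $0<\varepsilon\le1$ and $q\ge C\varepsilon^{-1/2}(N+\ln(1/\varepsilon))$, the grid $X_q$ certifies every $W\subset\mathcal Z$ of size $N$ with factor $1+\varepsilon$.

**Proof.** Combine Lemmas 2 and 3 with $\nu=\lceil C(N+\ln(1/\varepsilon))\rceil$. $\Box$

### 3.3 Random data

**Assumption 1.** The inputs $w_i$ are independent, with densities on the fixed cell $\mathcal Z$ bounded by $\kappa/\operatorname{vol}\mathcal Z$.

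**Theorem 2.** Under Assumption 1, the following holds with probability at least $1-1/N$. For all $0<\varepsilon\le1$ and $q\ge C\varepsilon^{-1/2}(N^{1/d}+\ln(1/\varepsilon))$, the grid $X_q$ certifies $W$ with factor $1+\varepsilon$. Here $C$ also depends on $\kappa$.

**Proof.** Let $\nu_0$ be the least integer with $\binom{\nu_0+d}d\ge N$. Then $1\le\nu_0\le CN^{1/d}$ and $N\le(\nu_0+1)^d$. For each $j$, choose from the other inputs alone a polynomial $P_j$ of degree at most $\nu_0$ that vanishes at them and has $\|P_j\|_{\mathcal Z}=1$. Lemma 1(d) gives $\Pr(|P_j(w_j)|\le t)\le4d\kappa t^{1/\nu_0}$. So, with probability at least $1-1/N$,
$$|P_j(w_j)|\ge(4d\kappa N^2)^{-\nu_0}\quad\text{for all }j.\tag{3}$$

Let $f=\gamma\sum_ia_ie^{w_i\cdot w}$, $\|\theta\|=1$ and $h=\partial_\theta f$, so that
$$h/\gamma=\sum_ia_i\,\theta\cdot(w_i-w)\,e^{w_i\cdot w}.$$
The polynomial $R_j(\lambda)=\theta\cdot(\lambda-w_j)P_j(\lambda)^2$ vanishes to second order at each $w_i$ with $i\ne j$. Hence
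$$R_j(\nabla)(h/\gamma)(0)=-a_jP_j(w_j)^2.\tag{4}$$
The moduli of the coefficients of $R_j$ sum to at most $C^{\nu_0}$, because $|P_j|\le1$ on a fixed cube about the origin.

Take $\nu\ge2\nu_0+1$ and $P=T_\nu h$. Up to order $2\nu_0+1$, the derivatives of $h$ and $P$ at the origin agree. By Markov's inequality they are at most $(C\nu^2)^{2\nu_0+1}\|P\|_{\mathcal Z}$. Leibniz's rule, (3) and (4) now give
$$\sum_j|a_j|\le\nu^{C\nu_0}\|P\|_{\mathcal Z}.$$

For $w\in\mathcal Z$ and $|z|\le2\sqrt\nu$ we have $|h(zw)|\le e^{C\nu}\sum_j|a_j|$. Cauchy's estimate yields
$$\|h-P\|_{\mathcal Z}\le e^{C\nu}\nu^{C\nu_0-\nu/2}\|P\|_{\mathcal Z}.$$
If $\nu$ exceeds a large constant multiple of $\nu_0$, the right side is at most $\frac12e^{-\nu}\|P\|_{\mathcal Z}$. Then $\|h-P\|_{\mathcal Z}\le e^{-\nu}\|h\|_{\mathcal Z}$, and Lemma 2 applies. $\Box$

### 3.4 Use in constraint tightening

Let all outputs of the predictor belong to $V_W$, and let $H$ be its Jacobian with respect to $x$. The LEMPC scheme needs $L_{\mathcal Z}=\|H\|_{\mathcal Z}$, which is a nonconvex maximization [1, (18)]. It can be replaced by Algorithm 1, where $N_p$ is the prediction horizon.

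> **Algorithm 1: Certified CKLR (offline, for each cell)**
>
> Step 1. Set $\varepsilon=1/N_p$. Form $X_q$ as in Theorem 1, or as in Theorem 2 under Assumption 1.
>
> Step 2. Solve (1) for each output with $X=X_q$, using a slack that makes it feasible.
>
> Step 3. Return $L=(1+\varepsilon)\|H\|_{X_q}$.

**Corollary 1.** If $X_q$ certifies $W$ with factor $1+\varepsilon$, then $L_{\mathcal Z}\le L\le(1+\varepsilon)L_{\mathcal Z}$. The tightening radii $\bar\mu\sum_{p<i}L^p$ for $i\le N_p$ and a one-step error bound $\bar\mu$ are then at most $e$ times those computed from $L_{\mathcal Z}$.

**Proof.** For unit vectors $v,\theta\in\mathbb R^n$, the function $v^{\mathrm T}H\theta$ is a directional derivative of $v^{\mathrm T}\hat f\in V_W$. Apply Definition 1 and maximize over $v$ and $\theta$. Finally, $(1+1/N_p)^{N_p}\le e$. $\Box$

## 4 Overshoot under a limited budget

Throughout this section,
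$$T=(N^d/S)^{1/(2d-2)}.$$

### 4.1 Local dimension of exponential sums

Lemma 1(a) charges the square root of the dimension. We will apply it on small boxes, where the next lemma shows that the dimension is effectively smaller. Put $b=2d+4$.

**Lemma 4.** There is $C=C(d)$ with the following property. Let $\mathcal E$ be spanned by $e^{\lambda_j\cdot w}$, $1\le j\le N$, with arbitrary $\lambda_j\in\mathbb R^d$. Let $k$ be an integer with $C\ln N\le k\le N$. Then there is a space $U$ of continuous complex functions such that
$$\dim U\le C\frac Nk\ln^dN,\qquad\min_{v\in U}\|g-v\|_{Q_{1/k}}\le\frac1N\|g\|_{Q_b}\quad(g\in\mathcal E).$$

**Proof.** We show that a windowed Fourier transform of $g$ is negligible outside $O(N/k)$ cubes of side $O(k)$.

Let $M=K_1k$ and $r=K_2M$, where the integers $K_1,K_2\ge6$ depend only on $d$ and are fixed in Step 3. In Steps 1–3, $C$ does not depend on them. We use the transform $h\mapsto\int h(w)e^{i\zeta\cdot w}dw$ and put $Y=\{-i\lambda_j\}$. If the transform of a compactly supported $h$ vanishes on $Y$, then $\int gh=0$ for all $g\in\mathcal E$.

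With $\operatorname{sinc}z=\sin z/z$, define
$$\psi(\zeta)=\prod_{a=1}^d\operatorname{sinc}^M(\zeta_a/M).$$
This is the transform of a probability density $\mu$ supported in $Q_1$. We need three elementary bounds:
$$|\operatorname{sinc}z|\le\frac{e^{|\operatorname{Im}z|}}{\max(1,|z|)},\qquad|\operatorname{sinc}z|\ge\tfrac12\quad(|z|\le1),\tag{5}$$
$$|t|^j|\operatorname{sinc}t|^M\le(3j/M)^{j/2}\quad(t\in\mathbb R,\ 1\le j\le M).\tag{6}$$
For (6), combine $\operatorname{sinc}^2t\le(1+t^2/3)^{-1}$ with $(1+t^2/3)^M\ge\binom Mj(t^2/3)^j\ge(Mt^2/3j)^j$.

*Step 1: Regular frequencies.* Consider polynomials $p(z)=\sum_{j=k}^{2k-1}c_j(z/M)^j$, normed by $\|p\|=\max_j|c_j|$. Call $\xi^0\in\mathbb R^d$ *$a$-regular* if $Y$ lies in the zero set of some function
$$F_a(\zeta)=\sum_{\beta=0}^Bp^\beta(\zeta_a-\xi_a^\beta)\,\psi(\zeta-\xi^\beta)\tag{7}$$
with $B\le N$ and $\|p^0\|=1$, where $\|p^\beta\|\le1$, $\xi^\beta\in\mathbb R^d$ and $\|\xi^\beta-\xi^0\|_\infty\ge r$ for $\beta\ge1$.

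Take any $\lfloor N/k\rfloor+1$ real points with pairwise $\infty$-distances at least $r$. A sum of the form (7) over these points has more than $N$ coefficients, so a nontrivial choice vanishes on $Y$. Dividing by the largest coefficient shows that one of the points is $a$-regular. Hence a maximal $r$-separated set of points that are not $a$-regular has at most $N/k$ elements.

Call $\xi^0$ *regular* if $\|\xi^0\|_\infty\ge r$ and $\xi^0$ is $a$-regular for every $a$. The remaining frequencies lie in at most $(d+1)N/k$ cubes of half-side $r$.

*Step 2: A function vanishing on $Y$.* Fix a regular $\xi^0$ and translate it to the origin, together with $Y$. The original $Y$ was purely imaginary. So there is an index $a_0$ such that $|y_{a_0}|\ge r$ for every $y$ in the translated set. Write
$$F_a=p_a(\zeta_a)\psi+E_a,\qquad\|p_a\|=1,$$
and put $\eta=(4/K_2)^{M/2}$.

On the strip $\|\operatorname{Im}\zeta\|_\infty\le2M$, (5) bounds the $\beta$th term of (7) by
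$$ke^{2dM}\max\big(1,\|\zeta-\xi^\beta\|_\infty/M\big)^{-M/2}.$$
Since $N\le e^k$, on this strip
$$|\psi|,|E_a|,|F_a|\le e^{CM},\qquad|E_a|\le e^{CM}\eta\quad\text{if }\|\operatorname{Re}\zeta\|_\infty\le r/2.\tag{8}$$

There is $\rho_a\in[\frac12,1]$ such that
$$|p_a(z)|\ge24^{-2k}\quad\text{for }|z|=\rho_aM.\tag{9}$$
To see this, factor the polynomial $z\mapsto p_a(Mz)$, whose maximum on the unit circle is at least one. A factor with a zero of modulus above $2$ varies by at most a factor $3$ on the unit disc. The other $s$ factors $z-z_j$ are at most $3$ there. By Chebyshev's bound for monic polynomials, $\prod_j\big|\rho-|z_j|\big|\ge8^{-s}$ for some $\rho\in[\frac12,1]$. This proves (9).

Let $\Delta$ be the closed polydisc $\{|\zeta_a|\le\rho_aM\text{ for all }a\}$, and let $\Gamma$ be the product of its boundary circles. For large $K_2$, (5), (8) and (9) give
$$|F_a(\zeta)|\ge\tfrac12|p_a(\zeta_a)\psi(\zeta)|\ge e^{-CM}\quad\text{if }\zeta\in\Delta,\ |\zeta_a|=\rho_aM.\tag{10}$$

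For an entire function $E$, define the divided differences
$$D_jE(\xi,\zeta)=\frac{E(\xi_1,\dots,\xi_j,\zeta_{j+1},\dots,\zeta_d)-E(\xi_1,\dots,\xi_{j-1},\zeta_j,\dots,\zeta_d)}{\xi_j-\zeta_j}.$$
They are entire, and $E(\xi)-E(\zeta)=\sum_j(\xi_j-\zeta_j)D_jE$. Define the $d\times d$ matrix
$$A_{aj}=\delta_{aj}\,\psi(\xi)\psi(\zeta)\frac{p_a(\xi_a)-p_a(\zeta_a)}{\xi_a-\zeta_a}+\psi(\zeta)D_jE_a-E_a(\zeta)D_j\psi.$$
It satisfies
$$\sum_jA_{aj}(\xi_j-\zeta_j)=\psi(\zeta)F_a(\xi)-\psi(\xi)F_a(\zeta).\tag{11}$$
Set
$$G(\xi)=\frac1{(2\pi i)^d}\int_\Gamma\frac{\det A(\xi,\zeta)}{F_1(\zeta)\cdots F_d(\zeta)}\,d\zeta.$$
Each $D_jE$ is a mean of $\partial_jE$ along a segment. So (5) and Cauchy's estimate show that each entry of $A$ is $O(e^{\|\operatorname{Im}\xi\|_1})$ for $\zeta\in\Gamma$. Thus $G$ is entire and $G(\xi)=O(e^{d\|\operatorname{Im}\xi\|_1})$, with implied constants that may depend on $M$.

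Let $\xi\in Y$. Then $F_a(\xi)=0$ for all $a$. By (11) and Cramer's rule, $(\xi_{a_0}-\zeta_{a_0})\det A$ is a combination of the $F_a(\zeta)$ with entire coefficients. Since $\xi_{a_0}-\zeta_{a_0}$ has no zero on $\Delta$, the integrand equals
$$\sum_a\frac{H_a(\zeta)}{\prod_{j\ne a}F_j(\zeta)}$$
with each $H_a$ holomorphic near $\Delta$. By (10), the $a$th term is holomorphic in $\zeta_a$ on its closed disc when the other variables lie on their circles. Its integral is therefore zero. Hence $G$ vanishes on $Y$.

*Step 3: Estimate on $\mathbb R^d$.* We claim that
$$|\psi(\xi)G(\xi)-\psi(\xi)^{d+1}|\le e^{-k}\quad(\xi\in\mathbb R^d).\tag{12}$$
Setting all $E_a$ to zero in the definition of $G$ gives
$$G_0(\xi)=\psi(\xi)^d\prod_ag_a(\xi_a),\qquad g_a(z)=\frac1{2\pi i}\oint_{|s|=\rho_aM}\frac{p_a(s)-p_a(z)}{(s-z)p_a(s)}\,ds.$$
The function $g_a$ is a polynomial of degree below $2k$. By (9), its coefficients in powers of $z/M$ are at most $k24^{2k}$ in modulus. Inside the circle, $1-g_a$ is $p_a$ times a holomorphic function, so it vanishes to order $k$ at zero. Now (6) gives, for real $z$,
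$$|\operatorname{sinc}(z/M)|^M|1-g_a(z)|\le k^224^{2k}(6/K_1)^{k/2}.$$
Fix $K_1$ so that the right side is at most $2^{-d-1}e^{-k}$ for all $k\ge1$. Then $|G_0-\psi^d|\le e^{-k}/2$ on $\mathbb R^d$.

For real $\xi$ and $\zeta\in\Gamma$, all entries of $A$ are at most $e^{CM}$, by (5), (8) and Cauchy's estimate. There are two cases.

- If $\|\xi\|_\infty\le r/4$, the terms involving $E_a$ are at most $e^{CM}\eta$. So (10) gives $|G-G_0|\le e^{CM}\eta$.
- If $\|\xi\|_\infty>r/4$, then $|G|\le e^{CM}$ and $|\psi(\xi)|\le\eta^2$.

A large enough $K_2$ gives (12) in both cases.

*Step 4: Fourier expansion.* Undo the translation, and normalize $\|g\|_{Q_b}=1$. Let $\chi$ be the convolution of the indicator $\mathbf 1$ of $Q_{d+2}$ with $d+1$ copies of $\mu$. Then $\chi=1$ on $Q_1$, and $\chi$ is supported in $Q_{b-1}$.

By the Paley–Wiener theorem, $(\hat{\mathbf 1}\psi G)(\zeta-\xi^0)$ is the transform of some $h\in L^2$ supported in $Q_{b-1}$. It vanishes on $Y$, so $\int gh=0$. By (12) and Plancherel's theorem,
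$$\|\chi e^{-i\xi^0\cdot w}-h\|_{L^2}\le Ce^{-k}.$$
Hence, in the Fourier series $g\chi=\sum_\xi c_\xi e^{i\xi\cdot w}$ on $Q_b$, with $\xi\in(\pi/b)\mathbb Z^d$, we have $|c_\xi|\le Ce^{-k}$ for every regular $\xi$.

For $j\le d+1$, iterating Lemma 1(b) gives $\|\partial_a^jg\|_{Q_{b-1}}\le CN^j$. Also $|\partial_a^j\chi|\le M^j\le CN^j$, since in each variable $\mu$ is a convolution of $M$ uniform densities on $[-1/M,1/M]$. Thus $|c_\xi|\le C\min\{1,(N/\|\xi\|)^{d+1}\}$. It follows that
$$\sum_\xi|c_\xi|\le CN^d,\qquad\sum_{\xi\text{ regular}}|c_\xi|\le CN^de^{-k/(d+1)}\le\frac1{2N},$$
where the last step uses $k\ge C\ln N$.

Every other $\xi$ lies in one of the cubes from Step 1, with center $\bar\xi$, say. On $Q_{1/k}$ we have $|(\xi-\bar\xi)\cdot w|\le dK_1K_2$. Replace $e^{i(\xi-\bar\xi)\cdot w}$ by its Taylor polynomial of degree $\nu=\lceil C\ln N\rceil$. The total error is at most $1/(2N)$. So $U$ can be taken as the span of the functions $e^{i\bar\xi\cdot w}w^\alpha$ with $|\alpha|\le\nu$. $\Box$

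### 4.2 Upper bound

**Theorem 3.** Let $2(d+1)N\le S\le N^d$. Every $W\subset\mathcal Z$ of size $N$ is certified with factor $CT(\ln N)^{d/2+2}$ by some set of at most $S$ points.

**Proof.** Lemma 1(a), applied to $\gamma\mathcal E_0$, gives the factor $C\sqrt N$ with $2(d+1)N$ points. We may therefore assume that $N$ is large.

Consider $\mathcal E_\tau$ and an integer $k$ with $C\ln N\le k\le N$. By Lemmas 2 and 3, there is $q\le CN$ such that $\|g\|_{\mathcal Z}\le2\|g\|_{X_q}$ on $\mathcal E_\tau$. In the coordinates of each parallelepiped, its grid lies in $I^d$, where
$$I=\Big[-1+\frac1{2q^2},\,1-\frac1{2q^2}\Big].$$
Cover $I$ by $O(\ln N)$ intervals on which the distance to $\{-1,1\}$ lies in $[2^{-j-1},2^{-j}]$. Cut each of them into $bk$ equal parts. The products of these parts give $O(k^d\ln^dN)$ boxes covering $X_q$. Each box is the image of $Q_{1/k}$ under an affine map that sends $Q_b$ into $\mathcal Z$.

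Affine maps preserve real exponential sums, so Lemma 4 applies to each box $\mathcal B$. It gives a space of dimension at most $D=\lceil C(N/k)\ln^dN\rceil$. Choose at most $2D$ points of $\mathcal B$ for this space by Lemma 1(a), and let $X$ be the union over all boxes. Then
$$\|g\|_{\mathcal B}\le60\sqrt D\,\|g\|_X+\frac{60\sqrt D+1}N\|g\|_{\mathcal Z}\le60\sqrt D\,\|g\|_X+\tfrac14\|g\|_{\mathcal Z}.$$
Consequently,
$$\|g\|_{\mathcal Z}\le240\sqrt D\,\|g\|_X,\qquad|X|\le C_1Nk^{d-1}\ln^{2d}N,$$
with $C_1\ge1$. These bounds do not depend on $\tau$. Taking $\tau$ small and using (2), we see that $X$ certifies $W$ with factor $C\sqrt D$.

Now choose $k=\lfloor(S/(C_1N\ln^{2d}N))^{1/(d-1)}\rfloor$, which is at most $N$. If $k\ge C\ln N$, then $|X|\le S$ and
$$\sqrt D\le CT(\ln N)^{d/2+d/(d-1)}.$$
Otherwise,
$$\sqrt N=T(S/N)^{1/(2d-2)}\le CT(\ln N)^{1/2+d/(d-1)},$$
and the factor $C\sqrt N$ from the start of the proof suffices. $\Box$

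### 4.3 Lower bound

We place the data on lines through one point and hide a narrow peak between the check points. Let $\Phi(y)=e^{-\|y\|^2/2}$. Let $\rho$ be the norm of a standard Gaussian vector in $\mathbb R^d$, and put $\varphi(t)=\mathbb E\cos(\rho t)$.

**Lemma 5.** For every integer $J\ge2$ there are unit vectors $\theta_1,\dots,\theta_J$ such that $\Psi(y)=J^{-1}\sum_i\varphi(\theta_i\cdot y)$ satisfies
$$\sup_{\mathbb R^d}\big(|\Psi-\Phi|+\|\nabla\Psi-\nabla\Phi\|\big)\le C\epsilon_J,\qquad\epsilon_J=J^{-d/(2d-2)}\ln J.$$

**Proof.** The density of $\rho$ vanishes at zero. Two integrations by parts give $|\varphi^{(j)}(t)|\le C(1+|t|)^{-2}$ for $j=0,1,2$. For $\theta$ uniform on the unit sphere,
$$\mathbb E\,\varphi(\theta\cdot y)=\Phi(y),\qquad\mathbb E(1+|\theta\cdot y|)^{-2}\le\frac C{1+\|y\|}.\tag{13}$$

Partition the sphere into $J$ parts of equal measure and diameter at most $\delta=CJ^{-1/(d-1)}$ [20]. Draw $\theta_i$ uniformly and independently from the $i$th part. Then $\Psi$ and $\nabla\Psi$ have means $\Phi$ and $\nabla\Phi$.

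Fix $y$, and let $v(\theta)$ be $\varphi(\theta\cdot y)$ or a coordinate of $\theta\varphi'(\theta\cdot y)$. If $\delta\|y\|\ge1$, then (13) gives
$$\sum_i\operatorname{Var}v(\theta_i)\le CJ/\|y\|\le CJ\delta.$$
If $\delta\|y\|<1$, the oscillation of $v$ on the part containing $\theta$ is at most $C\delta(1+\|y\|)(1+|\theta\cdot y|)^{-2}$. By (13), the variances then sum to at most $CJ\delta^2(1+\|y\|)\le CJ\delta$.

Bernstein's probability inequality bounds the deviation of $J^{-1}\sum_iv(\theta_i)$ by
$$C\big(\sqrt{J\delta\ln J}+\ln J\big)/J\le C\epsilon_J.$$
The failure probability is below any prescribed power of $1/J$ if $C$ is large enough. A union bound over a $1/J$-net of the ball $\|y\|\le J$ gives the claim on that ball, because all functions involved are $C$-Lipschitz.

Outside the ball, $|\Psi|+\|\nabla\Psi\|\le Cm(y)/J$, where $m(y)=\sum_i(1+|\theta_i\cdot y|)^{-2}$. On $\|y\|=J$, the mean and variance of $m(y)$ are bounded by (13). The same net argument gives $m\le C\ln J$ there. Since $m$ is nonincreasing along rays, this bound persists for $\|y\|\ge J$. There we also have $\Phi+\|\nabla\Phi\|\le C/J$. $\Box$

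**Theorem 4.** There are $T_0,c>0$ with the following property. If $S\ge N$ and $T\ge T_0$, one can choose $W\subset\mathcal Z$ of size $N$ and a slack $\bar\delta_s>0$ as follows. For every check set $X$ with $|X|\le S$, there is a $1$-Lipschitz function whose exact values on $W$ give $\bar L=1$, make (1) feasible, and yield a solution with
$$\|\nabla\hat f\|_{\mathcal Z}\ge\frac{cT}{\ln^2(2T)}.$$

**Proof.** *Step 1: The inputs.* Put $A=NS^{-1/d}=T^{(2d-2)/d}$. Let $J=\lfloor c_1A/\ln A\rfloor$ with $c_1$ small, and let $\nu=\lfloor(N-1)/J\rfloor$. For large $T_0$ the number $J$ is large, and
$$\nu\ge\frac{S^{1/d}\ln J}{2c_1},\qquad\frac1{\epsilon_J}\ge\frac{cT}{\ln^2(2T)}.\tag{14}$$
Choose $\nu$ distinct points of $\mathcal Z$ on each line $\mathbb R\theta_i$, with $\theta_i$ from Lemma 5. Add arbitrary points to obtain a set $W_0$ of size $N-1$.

Let $\mathcal Z$ lie in the ball of radius $R$ about the origin. The points $s_1\theta_i,\dots,s_\nu\theta_i$ contribute the functions $\gamma(w)e^{s_jt}$ with $t=\theta_i\cdot w$. Interpolate $s\mapsto e^{st}$ at the $s_j$ and evaluate at $s=\sqrt{-1}\,\omega$, where $|\omega|\le\Omega$ and $\Omega\ge1$. By the Hermite–Genocchi formula, the error for complex $|t|\le R+1$ is at most
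$$(C\Omega)^\nu e^{C\Omega}/\nu!.$$
Therefore, if $\nu\ge C\Omega$, every function $\cos(\omega(t-t_0))$ with $|\omega|\le\Omega$ is within $e^{-\nu}$ of $\operatorname{span}\{e^{s_jt}\}$ in $C^1[-R,R]$.

*Step 2: A hidden peak.* Let $X$ be given. The set $X\cup W_0$ has at most $2S$ points. A volume comparison gives a radius $r_0=cS^{-1/d}\le1$ and a ball $B=B(w_0,r_0)\subset\mathcal Z$ whose center is at distance at least $2r_0$ from all of them.

Put $\rho_0=4\sqrt{\ln J}$ and $\sigma=\rho_0/r_0$. Discarding the event $\rho>\rho_0$ changes $\varphi$ and $\varphi'$ by at most $CJ^{-4}$. After this truncation, $\Psi(\sigma(w-w_0))$ is an average of cosines along the $\theta_i$. Their frequencies are at most $\Omega=\sigma\rho_0\le CS^{1/d}\ln J$.

By (14), Step 1 applies when $c_1$ is small, and $e^{-\nu}\le1/J$. Together with Lemma 5, it gives a function $v$ with $\gamma v\in V_{W_0}$ such that
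$$|v(w)-\Phi(y)|+\|\sigma^{-1}\nabla v(w)-\nabla\Phi(y)\|\le C\epsilon_J\quad\text{on }\mathcal Z,\qquad y=\sigma(w-w_0).$$
Outside $B$ we have $\Phi(y)+\|\nabla\Phi(y)\|\le CJ^{-4}$. At $\|y\|=1$ we have $\|\nabla\Phi(y)\|=e^{-1/2}$. Also $\sigma\ge\rho_0$ is large. So, for a large constant $C_2$, the function $f=\gamma v/(C_2\sigma\epsilon_J)\in V_{W_0}$ satisfies
$$|f|\le\frac{r_0}4\ \text{ and }\ \|\nabla f\|\le\frac12\ \text{ on }\mathcal Z\setminus B,\qquad\|\nabla f\|_{\mathcal Z}\ge\frac c{\epsilon_J}.\tag{15}$$
All difference quotients of $f$ on $W_0$ are at most $1/2$. For pairs closer than $r_0$, the joining segment avoids $B$. For other pairs, use the bound on $|f|$.

*Step 3: The optimizer.* Fix $w_1\in W_0$. Let $W=W_0\cup\{w_*\}$, where $w_*\in\mathcal Z$ and $\|w_*-w_1\|=\eta$. Take $\eta$ smaller than $r_0$ and than a quarter of the minimal separation of $W_0$. Set
$$\bar\delta_s=2\eta,\qquad y_i=f(w_i)\ \text{ on }W_0,\qquad y_*=f(w_1)+\eta.$$
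The pair $(w_1,w_*)$ has difference quotient one. For any other $w\in W_0$, the quotient with $w_*$ is at most
$$\frac{\|w-w_1\|/2+\eta}{\|w-w_1\|-\eta}\le1.$$
Thus $\bar L=1$, and McShane's extension theorem gives a $1$-Lipschitz function with these values. By (15), $f$ is feasible for (1).

The Gaussian kernel matrix of $W_0$ is invertible, and $|f|\le1$ on $W_0$. So the weight vector of $f$ is bounded in terms of $W_0$ alone, and by optimality so is that of $\hat f$. Write
$$\hat f=f_1+\omega_*(\phi_*-\phi_1),\qquad f_1\in V_{W_0}.$$
The second term is $O(\eta)$ in $C^1(\mathcal Z)$. The data constraints then give $f_1-f=O(\eta)$ on $W_0$, and hence in $C^1(\mathcal Z)$.

The implied constants depend on $W_0$ but not on $X$. We can therefore fix $\eta$, before $X$ is chosen, so that $\|\nabla\hat f-\nabla f\|_{\mathcal Z}\le1$. The claim follows from (14) and (15). $\Box$

**Remark 2.** The slack in Theorem 4 is very small, and the outputs depend on $X$. The theorem limits what can be guaranteed from $N$ and $S$ alone. It does not say that typical fits overshoot. For a predictor with moderate weights, bounds such as [6, 7] can be better.

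### 4.4 The resulting rates

**Theorem 5.** Fix the polytope $\mathcal Z\subset\mathbb R^d$, $d\ge2$, and the bandwidth.

(a) For $2(d+1)N\le S\le N^d$,
$$\frac{cT}{\ln^2(2T)}\le\Lambda^*(N,S)\le CT(\ln N)^{d/2+2},\qquad T=\Big(\frac{N^d}S\Big)^{1/(2d-2)}.$$

(b) For each fixed $\Lambda>1$, the least $S$ with $\Lambda^*(N,S)\le\Lambda$ is $\Theta(N^d)$ as $N\to\infty$.

(c) Under Assumption 1, for each fixed $\Lambda>1$, the smallest $X$ with $\Lambda(W,X)\le\Lambda$ has $\Theta(N)$ points with probability at least $1-1/N$.

The constants in (b) and (c) also depend on $\Lambda$, and those in (c) on $\kappa$.

**Proof.** Part (a) follows from Theorems 3 and 4, together with $\Lambda^*\ge1$ when $T<T_0$.

For (b), Theorem 1 gives sufficiency. The lower bound in (a) exceeds $\Lambda$ when $S$ is a small enough constant multiple of $N^d$, and $\Lambda^*$ is nonincreasing in $S$. This gives necessity.

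Part (c) follows from Theorem 2 and Remark 1. $\Box$

## 5 Examples

We evaluate the rates in the dimensions of the two examples of [1]. These are analytic consequences for growing $N$ and a fixed cell, with logarithms suppressed. They are not simulations.

### 5.1 A planar example

For $d=2$, the worst-case overshoot is $N/\sqrt S$. The planar example in [1] uses about twenty check points per datum. If this proportion is kept while data are added, the worst-case overshoot grows like $\sqrt N$.

The inputs responsible come from about $N/\sqrt S$ straight ramps through one operating point. For inputs drawn independently and uniformly from the cell, a large enough fixed proportion of grid points keeps the overshoot bounded with high probability. The design of the identification experiment thus decides whether a linear budget is enough.

### 5.2 A stirred tank reactor

The reactor has three states and one input, so $d=4$ and $T=(N^4/S)^{1/6}$.

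| Order of the budget $S$ | $N$ | $N^2$ | $N^3$ | $N^4$ |
|---|---|---|---|---|
| Worst-case overshoot | $N^{1/2}$ | $N^{1/3}$ | $N^{1/6}$ | $1$ |

Halving $T$ takes 64 times as many check points. For horizons $N_p\le N$, Algorithm 1 uses $O(N_p^2N^4)$ points per cell for arbitrary inputs. Under Assumption 1 it uses $O(N_p^2N)$ points.

## 6 Conclusion

For a fixed polytopic cell and bandwidth, we determined up to logarithms how far a Gaussian kernel predictor can exceed a gradient bound imposed at optimally placed points. A fixed factor costs order $N^d$ points in the worst case. It costs order $N$ with high probability for independent inputs of bounded density. The certifying grids give a valid within-cell Lipschitz constant for constraint tightening in LEMPC.

The logarithmic gap in Theorem 5(a) remains open, and the constants have not been optimized. It would also be useful to determine the overshoot of the optimizer when the slack is fixed at the noise level.
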